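\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sech}{\operatorname{sech}}

\begin{document}

\title{Chaotic itinerancy in auto--associative networks with fast synaptic noise:
a limit theorem for parallel updating}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a Hebbian network with fast, activity--dependent presynaptic noise, in which $N$ neurons are updated in parallel and a fixed number $M$ of random patterns is stored. At each temperature $T<2/(3\sqrt3)$ there is an explicit threshold $\Phi_c$ for the depression strength $\Phi$. Below it, a recalled pattern survives for a time exponential in $N$. Above it, for a set of $\Phi$ that has density one at $\Phi_c$, the pattern is lost after an exponentially distributed time of order $\sqrt N$. Suppose in addition that $M=2$, or that $M$ is arbitrary and the peak overlap is at most $1/\sqrt3$. Then the index of the recalled pattern converges, on this time scale, to an irreducible Markov chain with explicit rates. In this regime a stimulus of order $N^{-1/2}$ can select one pattern, or make the network tour a prescribed class of patterns.
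\end{abstract}

\section*{Introduction and model}

A network that rests in an attractor cannot search its memory. Torres, Cortes and Marro proposed that fast presynaptic \textit{noise} of depressing type removes this limitation \cite{TCM,CTMGK}. The activity should then be able to leave an attractor, respond to weak stimuli, and tour the members of a class. Under parallel updating the same noise makes the overlap chaotic, and simulations show irregular hopping \cite{MTC}, a candidate for \textit{chaotic itinerancy} \cite{Tsuda}. This evidence comes from simulations and mean--field maps. It does not decide whether a large network moves by itself from one stored pattern to a different one, how long this takes, or where it goes. We answer these questions for finitely many random patterns, in the ranges of parameters specified below.

Other mechanisms for moving between memories use additional slow variables \cite{Basu,Betteti}; here there are none. Switching between chaotic states under very weak noise has been studied numerically and heuristically \cite{Kaneko,Zhang}. Markov jump limits are known for perturbations of uniformly expanding interval maps \cite{DW,GP}; see also \cite{MV}. For maps with critical points there are results on hitting times without noise \cite{Collet} and on stochastic stability \cite{Shen}. The network requires more than these provide. Its limit map is $M$--dimensional and has critical points, the target to be hit is no larger than the noise, and every near miss throws the state off the one--dimensional attractor. One ingredient, that small Gaussian noise selects the direction of exit from an unstable point, is familiar from heteroclinic networks \cite{Bakhtin}.

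Consider neurons $s_i=\pm1$, $i=1,\dots,N$, and a fixed number $M\ge2$ of patterns with independent unbiased entries $\xi_i^\mu=\pm1$. All statements hold for almost every realization of the patterns. Write $\xi_i=(\xi_i^1,\dots,\xi_i^M)$, and let $m=N^{-1}\sum_i\xi_is_i\in\mathbb R^M$ be the overlap vector. In the model of \cite{TCM}, the Hebbian weights $N^{-1}\xi_i\cdot\xi_j$ leaving neuron $j$ are multiplied by $-\Phi$ with probability $|m|^2/(1+M/N)$, and are otherwise unchanged. We take $\Phi>-1$. Averaging over this fast noise and adding a stimulus $b\in\mathbb R^M$ gives the fields
\begin{equation}\label{field}
h_i=\left[1-(1+\Phi)|m|^2\right]\xi_i\cdot m+\xi_i\cdot b+O(1/N).
\end{equation}
We adopt \eqref{field} as the definition, with an arbitrary $O(1/N)$ term. As in \cite{MTC}, the neurons are updated simultaneously: given the past, the $s_i(t+1)$ are independent with means $\tanh\beta h_i(t)$, where $\beta=1/T$.

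On the axis of one pattern, and without stimulus, the limit $N\to\infty$ gives the map
\begin{equation}
f(x)=\tanh p(x),\qquad p(x)=\beta x\left[1-(1+\Phi)x^2\right].
\end{equation}
The synaptic gain vanishes at $x_*=(1+\Phi)^{-1/2}$. The critical points of $f$ are $\pm c$, with $c=x_*/\sqrt3$. The \textit{peak overlap} is
\[
v=f(c)=\tanh(T_0x_*/T),\qquad T_0=\frac2{3\sqrt3}\approx0.385 .
\]
For $T<T_0$, let $\mathfrak m>0$ solve $\mathfrak m=\tanh(T_0\mathfrak m/T)$, and put
\begin{equation}
\Phi_c(T)=\mathfrak m^{-2}-1 .
\end{equation}
Then $v>x_*$ exactly when $\Phi>\Phi_c$.

A pattern and its antipattern count as one memory. Relative to pattern $\mu$, let $e_\mu$ be its unit vector and let $m^\perp$ collect the other $M-1$ overlaps. We use the coordinates
\[
x=\operatorname{sgn}(m^\mu)\,|m|,\qquad z=m^\perp/m^\mu ,
\]
and call $|z|$ the \textit{impurity} of the state.

\section*{Discussion of the main results}

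We begin with the case in which nothing moves.

\begin{theorem}\label{trap}
Let $\mathcal S\subset[-1,1]\setminus\{0\}$ be compact, with $f(\mathcal S)$ in the interior of $\mathcal S$. For every small $r>0$ there are $b_0,c_0>0$ with the following property. If $|b|\le b_0$, a network started in $\{x\in\mathcal S,\ |z|\le r\}$ stays there for $e^{c_0N}$ steps with probability tending to one. If $T<T_0$ and $\Phi<\Phi_c$, one may take $\mathcal S=[\eta,v+\eta]$ for any small $\eta>0$.
\end{theorem}

This also covers stable cycles, and chaotic bands with a trapping neighborhood away from zero. So chaos by itself does not produce itinerancy. The chaotic set must contain the zero of the gain. We call $(T,\Phi)$ \textit{itinerant} if $f$ has the following properties on $I=[-v,v]$.
\begin{itemize}
\item[(H1)] $-v<f(v)<0$, and every subinterval of $I$ has an iterate equal to $I$.
\item[(H2)] $\liminf_n n^{-1}\log|(f^n)'(v)|>0$ (the Collet--Eckmann condition).
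\item[(H3)] $n^{-1}\log\dist\big(f^n(v),\{0,\pm c\}\big)\to0$.
\end{itemize}

\begin{theorem}\label{param}
Fix $T<T_0$. The proportion of itinerant $\Phi$ in $[\Phi_c,\Phi_c+\Delta]$ tends to one as $\Delta\to0$. In particular, the itinerant $\Phi$ have positive Lebesgue measure.
\end{theorem}

For itinerant parameters, $f$ has a unique absolutely continuous invariant probability $\pi$ on $I$. We shall see that its density at $x_*$,
\[
\rho_*=\lim_{\eta\to0}\pi\big([x_*-\eta,x_*+\eta]\big)/2\eta ,
\]
exists and is positive. This number is all that the limit law retains of the chaotic dynamics.

Let $\ell_t$ be the \textit{recalled pattern}: the index of the largest $|m^\nu|$ at the last time, up to $t$, at which $|m|\ge c$. Before the first such time it is the initial pattern.

\begin{theorem}\label{main}
Let $(T,\Phi)$ be itinerant and let $\sqrt N\,b\to a\in\mathbb R^M$. Suppose that $m_0\to x_0e_\mu$, where $x_0\in I$ is not one of the countably many preimages of $0$. Let $\Xi\in\mathbb R^M$ be Gaussian with mean $a/[T(1-T)]$ and covariance $(1-T^2)^{-1}\mathrm{Id}$.

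\textup{(a)} For any $M$ and any sufficiently small $r>0$, let $\tau_r$ be the first time at which $|m|\ge N^{-1/4}$ and $|m^\perp|>r|m^\mu|$. Then $\tau_r/\sqrt N$ converges in law to an exponential variable of rate $2T\rho_*\EE|\Xi^\perp|/r$.

\textup{(b)} Suppose that $M=2$ or $v\le1/\sqrt3$. Then $(\ell_{\lfloor s\sqrt N\rfloor})_{s\ge0}$ converges in law, in the Skorokhod topology, to the Markov chain on $\{1,\dots,M\}$ with jump rates
\begin{equation}\label{rates}
Q_{\mu\nu}=2T\rho_*\,\EE\Big[\,|\Xi^\nu|\,;\ |\Xi^\nu|=\max_{\lambda\ne\mu}|\Xi^\lambda|\,\Big],\qquad\nu\ne\mu .
\end{equation}
For each $s>0$, the fraction of times $t\le s\sqrt N$ at which some overlap other than $m^{\ell_t}$ exceeds $N^{-1/5}$ in modulus tends to zero in probability.
\end{theorem}

By Theorem \ref{param}, part (a) applies to a set of $\Phi$ of positive measure at every $T<T_0$, and so does part (b) for $M=2$. For all $M$ at once, part (b) applies to such a set whenever $\Phi_c>2$, which includes $0.338\le T<T_0$. The rates \eqref{rates} give a precise form to the three effects proposed in \cite{TCM}.

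\textit{Escape.} Without a stimulus, the next memory is uniform among the other $M-1$. The mean holding time of the limit chain, expressed in network steps, is
\[
\frac{\sqrt{N(1-T^2)}}{2T\rho_*\,\EE\max_{\lambda<M}|Z_\lambda|},
\]
where the $Z_\lambda$ are independent standard Gaussians.

\textit{Sensitivity.} A stimulus $b=o(N^{-1/2})$ has no effect in the limit. If $a=Ae_\sigma$ and $A\to\infty$, the rate into $\sigma$ is asymptotic to $2\rho_*A/(1-T)$, while the rates out of $\sigma$ do not change. The chain therefore spends a fraction $1-O(1/A)$ of its time in $\sigma$. In the situation of Theorem \ref{trap}, a small stimulus of fixed size is ignored for an exponentially long time.

\textit{Class identification.} Let $a=A\sum_{\sigma\in\mathcal C}e_\sigma$, where the class $\mathcal C$ has at least two members. As $A\to\infty$, the rate from $\mu$ to each $\nu\in\mathcal C\setminus\{\mu\}$ is asymptotic to $2\rho_*A/[(1-T)|\mathcal C\setminus\{\mu\}|]$. Every rate into a pattern outside $\mathcal C$ is exponentially small in $A^2$. So the network finds the class, and then makes a number of moves within it that is exponentially large in $A^2$.

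The mechanism is as follows. The chaotic overlap comes within $N^{-1/2}$ of $\pm x_*$ about once in $\sqrt N$ steps. At that moment the synapses are effectively silent, and the memory drops to the level of the finite--size noise. The state then regrows in a direction chosen by that noise and by the stimulus. The following sections prove this.

\section*{Mean--field map and finite--size noise}

Let $\eta$ be uniform on $\{\pm1\}^M$, and put
\[
G(u)=\EE[\eta\tanh(\eta\cdot u)],\qquad F(m)=G\big(\beta[1-(1+\Phi)|m|^2]m\big).
\]
Throughout, $C$ denotes constants independent of $N$.

\begin{lemma}\label{mf}
\textup{(i)} $|G(u)|\le\tanh|u|$.

\textup{(ii)} There is $r_0>0$ such that, for $|x|\le1$ and $|z|\le2r_0$, the map $F$ reads $(x,z)\mapsto(X(p,z),Z(p,z))$ with $p=p(x)$, where $Z(p,0)=0$ and
\begin{gather*}
X=(1+O(|z|^2))\tanh p,\qquad \partial_pX=\sech^2p+O(|z|^2),\\
|\partial_zX|+|\partial_pZ|=O(|z|),\qquad\|\partial_zZ\|\le1-p^2/C .
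\end{gather*}

\textup{(iii)} Assume \textup{(H1)}, and either $M=2$ or $v\le1/\sqrt3$. Suppose that $|m|\le v$, that $m^\mu$ is strictly largest in modulus, and that the $F$--orbit of $m$ avoids $0$. Then each $|m^\nu/m^\mu|$, $\nu\neq\mu$, decreases to zero along the orbit.
\end{lemma}

\begin{proof}
(i) The function $s\mapsto\tanh^2\sqrt s$ is concave. Hence $e\cdot G(u)\le(\EE\tanh^2\eta\cdot u)^{1/2}\le\tanh|u|$ for every unit vector $e$.

(ii) With $\omega=m/x$ we have $F(m)=G(p\omega)$. The vector $G(p\omega)/p$ is smooth and even in $p$. It equals $\omega$ at $p=0$ and $e_\mu\tanh p/p$ at $z=0$. By symmetry, $X$ is even and $Z$ is odd in $z$. The claims follow by Taylor expansion, which gives in particular
\[
\partial_zZ=\frac{2p}{\sinh2p}\,\mathrm{Id}+O(p^2|z|^2).
\]

(iii) By (i) and (H1), the ball $|m|\le v$ is invariant, and on it the argument $u$ of $G$ satisfies $\tanh|u|\le v$. By symmetry take $u^1>u^2>0$. Put $Y=\sum_{\nu\ge3}\eta^\nu u^\nu$ and $\phi(s)=\EE\tanh(s+Y)$. Then $G^1\pm G^2=\phi(u^1\pm u^2)$. So $0<G^2/G^1<u^2/u^1$, provided that $\phi(s)/s$ is strictly decreasing on $(0,u^1+u^2]$.

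This is clear for $M=2$. In general, integration by parts gives
\[
\frac{d}{ds}\frac{\phi(s)}s=-\frac{2s}3\,\EE\big[(1-q)(1-3q)\big],\qquad q=\tanh^2(sW+Y),
\]
where $W$ is independent of $Y$, with density $\frac34(1-w^2)$ on $[-1,1]$. We have
\[
\EE(sW+Y)^2=s^2/5+\sum_{\nu\ge3}(u^\nu)^2<|u|^2,
\]
so concavity gives $\EE q<v^2\le1/3$. Since $(1-q)(1-3q)\ge\frac23(1-3q)$, the derivative is negative.

The origin is repelling. An orbit that avoids it therefore has $|u|\ge1/C$ infinitely often. At those times, by compactness, a ratio bounded away from $0$ and $1$ drops by a definite amount.
\end{proof}

\begin{proof}[Proof of Theorem \ref{trap}]
Since $p\ne0$ on $\mathcal S$, Lemma \ref{mf}(ii) shows that $F$ maps the compact set $\{x\in\mathcal S,\ |z|\le r\}$ into its interior. The conditional mean of $m_{t+1}$ is $F(m_t)+O(|b|)+o(1)$. By Hoeffding's inequality, the probability of leaving the set in one step is exponentially small in $N$. If $v<x_*$ and $\beta>1$, then $f([\eta,v+\eta])\subset(\eta,v]$ for small $\eta$.
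\end{proof}

Until the last section the parameters are itinerant, so $\beta>1/T_0>2$. Put $\epsilon=N^{-1/2}$ and $L=\log N$. We write $a$ also for $\sqrt N\,b$. The fraction $n_\eta$ of sites with $\xi_i=\eta$ is $2^{-M}+O(\epsilon L)$. Define a chain by
\begin{equation}\label{chain}
m_{t+1}=\sum_\eta n_\eta\,\eta\tanh(\eta\cdot u_t)+\epsilon\,\Sigma(u_t)\,w_{t+1},\qquad
u_t=\beta[1-(1+\Phi)|m_t|^2]m_t+\beta\epsilon a .
\end{equation}
Here the $w_t$ are independent standard Gaussian vectors, and $\Sigma(u)$ is the positive square root of $\sum_\eta n_\eta\,\eta\eta^{\mathsf T}\sech^2(\eta\cdot u)$.

\begin{lemma}\label{gauss}
The network can be coupled with \eqref{chain} so that, with probability $1-o(1)$, their overlaps differ by $O(1/N)$ at all times $t\le N^{3/4}$.
\end{lemma}

\begin{proof}
We use the standard Hellinger comparison of binomial and normal laws (cf.\ \cite{Carter}). Make three changes to the one--step law.

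First, drop the $O(1/N)$ terms in \eqref{field}. This costs $O(1/N)$ in squared Hellinger distance. The numbers of $+$ spins in the groups $\{i:\xi_i=\eta\}$ are now independent binomials.

Second, add to each number an independent uniform variable on $(-\frac12,\frac12)$, which rounding undoes. Replace the result by the Gaussian with the mean and variance of the binomial. By Stirling's formula the density ratio is $1+O(L^3\epsilon)$ within $L$ standard deviations, so the cost is $O(L^6/N)$.

Third, compute $u_t$ from the unrounded numbers. This changes $u_t$ by $O(1/N)$ and costs $O(1/N)$.

These bounds are uniform in the past, so they add over time. Their total is $o(1)$.
\end{proof}

From now on $m_t$ is the chain \eqref{chain}; none of the arguments is affected by an $O(1/N)$ change in the thresholds that define $\ell_t$ and $\tau_r$. We consider times up to $N$ and omit \textit{negligible} errors, meaning those smaller than every power of $1/N$. In particular, we may assume $|w_t|\le L$. For fixed $w$, one step is then a perturbation of $F$ of $C^1$ size $O(\epsilon L)$.

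Choose $\delta_0>0$ so that $I'=[-v-\delta_0,v+\delta_0]\subset[-1,1]$ satisfies $f(I')\subset I$. By Lemma \ref{mf}(i), $|m_t|\le v+O(\epsilon L)$ for $t\ge1$. A small $\theta>0$ will be fixed in Lemma \ref{equi}. Put
\[
d=\epsilon^{1/2+\theta},\qquad r_*=\epsilon L^4/d .
\]
We use the following terms.
\begin{itemize}
\item A \textit{dip} is a time $n$ with $|x_n|>c$ and $|p(x_n)|\le d$. Its \textit{depth} is $y=p(x_n)$.
\item The ensuing \textit{recovery} is the first later time with $|m|\ge d$. At that time $|m|\le Cd$.
\item A state is \textit{admissible} if $x\in I'$, $|x|\ge d/2$ and $|z|\le r_0$. It is \textit{pure} if also $|z|\le r_*$.
\item A time is \textit{active} if $|p(x_t)|\ge c_1$, where $c_1$ is a fixed small constant.
\end{itemize}

Between a dip at time $n$ and its recovery, \eqref{chain} is linear up to errors $O(\epsilon Ld)$. Hence, with $\omega=m_n/x_n$,
\begin{equation}\label{passage}
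\beta^{-j}m_{n+1+j}=y\,\omega+\epsilon\sum_{i=0}^{j}\beta^{-i}(\beta a+w_{n+1+i})+O(\epsilon^{3/2}).
\end{equation}
Extended to all $i\ge0$, the sum has the law of $\Xi$ and is independent of the past up to time $n$.

Now start from an admissible state, and let $\tau$ be the first dip. Then $|x_t|\ge d/2$ for $t\le\tau$. In a run of inactive times, $x$ is near zero from the second time on, and it at least doubles at each step. So such a run has length $O(L)$, and contains $O(\log(1/h))$ times with $|p|\ge h$. Lemma \ref{mf}(ii) gives
\[
|z_{t+1}|\le(1-p(x_t)^2/C)\,|z_t|+C\epsilon L/d .
\]
Let $A_t$ count the active times before $t$. It follows that, for some $\vartheta<1$,
\begin{equation}\label{imp}
|z_t|\le\vartheta^{A_t}|z_0|+r_*/2\qquad(t\le\tau).
\end{equation}
In particular, the state is pure for $L^3\le t\le\tau$.

\section*{The chaotic overlap at the scale of the noise}

The map $f$ has negative Schwarzian derivative, because $\tanh$ and $p$ do. By Singer's theorem and (H2), all its cycles in $I$ are repelling. We refer to \cite{MS} for this and for the Koebe distortion principle. We need two known consequences of (H1) and (H2). There are $\lambda>1$ and $\kappa\in(0,1)$ such that:
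\begin{itemize}
\item[(F1)] For a short interval $J$, every component of $f^{-k}(J)$ in $I'$ has length at most $C\lambda^{-k}|J|^\kappa$.
\item[(F2)] The measure $\pi$ exists and is unique, hence symmetric. Its density is bounded below on $I$. For intervals $J\subset I'$,
\[
\pi(J)\le C|J|^\kappa,\qquad \big\|f^k_*(\mathrm{Leb}|_J)-|J|\pi\big\|_{TV}\le C\lambda^{-k}.
\]
\end{itemize}
Corollary A of \cite{RL} gives (F1) on $I$ without the factor $|J|^\kappa$. That factor follows by applying it to $f^j(J)$, with $j$ a small multiple of $\log(1/|J|)$. The bound on $\pi(J)$ holds because the density lies in $L^q$ for some $q>1$ \cite[Corollary B]{RL}.

For the rest of (F2), \cite[Section 4]{BLS} constructs, on an interval $\Omega$, a full--branch induced map with bounded distortion and exponential tails. Young's theorems \cite{Young} then give a density bounded below on $\Omega$, and exponential convergence in total variation for Lipschitz densities on $\Omega$. Since all large iterates of $\Omega$ equal $I$, the limit is unique, is reached along all times, and both statements extend to $I$. Indicators are handled by Lipschitz approximation. Finally, $f(I')\subset I$ extends (F1) and (F2) to $I'$.

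These facts give the existence of $\rho_*$. For small $\eta$, take $k=O(\log(1/\eta))$ such that the image under $f^k$ of the uniform law on $I$ is within $\eta^3$ of $\pi$. By (H3), the ball $B(x_*,\sqrt\eta)$ contains no critical value of $f^k$ and no image of an endpoint of $I$. By Koebe's principle, the image density is constant on $B(x_*,\eta)$ up to a factor $1+O(\sqrt\eta)$. Thus the averages of the density of $\pi$ over $B(x_*,\eta')$, for $\eta^2\le\eta'\le\eta$, agree up to this factor and an additive $O(\eta)$. So they converge, and the limit is positive by (F2).

\paragraph{Following a backward orbit.}
Let $W_0=B(y_0,\delta)\subset I'$ with $|y_0|\ge\delta$. A \textit{branch} is a sequence of intervals $W_1,\dots,W_k\subset I'$ such that each $f:W_j\to W_{j-1}$ is a diffeomorphism. Let $y_j\in W_j$ be the preimage of $y_0$, and put $D_j=|(f^j)'(y_j)|$. By Koebe's principle, $W_j$ contains $B(y_j,\delta/CD_j)$. It contains neither $0$ nor $\pm c$. Together with (F1), this gives
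\begin{equation}\label{koebe}
\min(|y_j|,|f'(y_j)|)\ge\frac{\delta}{CD_j},\qquad D_j\ge\frac{\delta\lambda^j}C\qquad(j\ge1).
\end{equation}
Fix $\Lambda\in[1/\delta,N]$. The branch is \textit{complete} if $k$ is the first index with $D_k\ge\Lambda$. In that case $D_k\le C\Lambda$ and $k\le K_\Lambda:=C\log\Lambda$. Let $U\subset W_k$ be the preimage of $B(y_0,\delta^2)$.

\begin{lemma}\label{tube}
Let $r\ge r_*$, and suppose that $\chi=(\delta+r+r^2\Lambda\delta^{-2})\log^2\Lambda$ is small enough.

\textup{(a)} Consider a path with $|z|\le r$ and $d/2\le|x|\le v+\delta_0/2$ that ends with $|x_n-y_0|\le\delta^2/2$. Assume one of the following:
\begin{itemize}
\item $W_0$ contains none of the points $\pm f^j(c)$, $1\le j\le K_\Lambda$;
\item the $K_\Lambda$ positions before $x_n$ are at distance more than $C\delta^\kappa$ from $\pm c$.
\end{itemize}
Then there is a branch with $x_{n-j}\in W_j$, $|f^j(x_{n-j})-y_0|<\delta^2$ and $x_{n-j}=y_j(1+O(\delta))$. It continues until it is complete or reaches the start of the path.

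\textup{(b)} Take a complete branch with all $|y_j|\ge d/4$. Fix $m^\perp_{n-k}$, of norm at most $2r|y_k|$, and fix the later noise. Vary $m^\mu_{n-k}$ so that $x_{n-k}$ runs through $U$. Then $x_{n-j}\in W_j$ and $x_{n-j}=y_j(1+O(\delta))$ for all $j\le k$. The range of $x_n$ contains $B(y_0,\delta^2/2)$, and
\[
|\partial x_n/\partial m^\mu_{n-k}|=D_k(1+O(\chi)).
\]
\end{lemma}

\begin{proof}
Note that $\epsilon L\le r^2$ and $\epsilon L/d\le r/L^3$. As long as $|z|=O(r)$ and $|x|\ge d/C$, Lemma \ref{mf}(ii) gives $x_{t+1}=f(x_t)+O(r^2)$. By Koebe's principle, this implies
\begin{equation}\label{tele}
f^{j-1}(x_{n-j+1})-f^{j}(x_{n-j})=O(r^2\Lambda)
\end{equation}
whenever one of $x_{n-j+1}$ and $f(x_{n-j})$ lies in the part of $W_{j-1}$ that is mapped to $B(y_0,2\delta^2)$. The other point then lies in $W_{j-1}$ too. The errors in \eqref{tele} add up to $O(\chi\delta^2)$. On the corresponding part of $W_j$, \eqref{koebe} gives $x=y_j(1+O(\delta))$ and $f'(x)=f'(y_j)(1+O(\delta))$.

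For (a), argue backward. Let $W_j$ be the component of $f^{-1}(W_{j-1})$ that contains $x_{n-j}$. By (F1) it has length at most $C\delta^\kappa$, so it does not reach $\partial I'$. Under either assumption it contains no critical point. So it is mapped diffeomorphically onto $W_{j-1}$, and \eqref{tele} continues the induction.

For (b), use \eqref{tele} forward. The impurity stays $O(r)$, since it grows by at most $C\epsilon L/d$ per step. This proves everything except the derivative estimate.

Let a dot denote differentiation in $x_{n-k}$, and a prime the next step. The perturbation of $F$ has $C^1$ size $O(\epsilon L)$, and it turns $m'$ by an angle $O(\epsilon L/|x'|)=O(r)$. With Lemma \ref{mf}(ii), this gives
\[
\dot x'=f'(x)\dot x+O(r^2|\dot x|+r|\dot z|),\qquad
|\dot z'|\le(1+Cr)|\dot z|+Cr\big(|\dot x|+|\dot x'|/|x'|\big).
\]
Put $E_j=|\dot x_{n-j}|D_j/D_k$ and $\zeta_j=|\dot z_{n-j}|/D_k$. Then $E_k=1$, and $\zeta_k\le Cr/(|y_k|D_k)\le Cr/\delta$. While the $E_j$ are bounded, \eqref{koebe} yields
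\[
E_{j-1}=(1+O(\delta))E_j+O(r^2\Lambda/\delta+r\Lambda\zeta_j),\qquad
\zeta_{j-1}\le(1+Cr)\zeta_j+Cr/\delta .
\]
By induction, $\zeta_j\le Ckr/\delta$ and $E_j=1+O(\chi)$. Finally, $\partial x_{n-k}/\partial m^\mu_{n-k}=1+O(r^2)$.
\end{proof}

\paragraph{The law of the overlap is locally flat.}
Start from a pure state, and let $n\ge L^2/2$. For $2\theta\le s\le1/10$, take
\[
\delta=\epsilon^s,\qquad\Lambda=\epsilon^{-1+4s},\qquad r=2r_*,\qquad J=B(y_0,\epsilon^{5s}).
\]
Then $\chi\le\epsilon^{s/2}$. To each complete branch with all $|y_j|\ge d/4$, attach the \textit{branch event} $\{\tau\ge n-k,\ x_{n-k}\in U\}$. These events are disjoint by Lemma \ref{tube}(b), and there are only polynomially many of them.

Given the past before time $n-k$ and given $m^\perp_{n-k}$, the variable $m^\mu_{n-k}$ is Gaussian with standard deviation of order $\epsilon$. For fixed later noise, the values that lead through $U$ to $x_n\in J$ form an interval of length $O(\epsilon^{1+s})$. On that interval the Gaussian density is either negligible or constant up to a factor $1+O(L^2\epsilon^s)$. So Lemma \ref{tube}(b) gives, for any union $\mathcal E$ of branch events and any Borel set $B\subset J$,
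\begin{equation}\label{flat}
\PP(\mathcal E,\ x_n\in B)=(1+O(\epsilon^{s/2}))\frac{|B|}{|J|}\,\PP(\mathcal E,\ x_n\in J).
\end{equation}
If $y_0\in\{\pm c,\pm x_*\}$, then (H3) gives the first assumption of Lemma \ref{tube}(a). The branch events then cover $\{\tau\ge n,\ x_n\in J\}$. Taking $s=2\theta$, we obtain
\begin{equation}\label{crude}
\PP(\tau\ge n,\ x_n\in B)\le\epsilon^{-10\theta}|B|\qquad\text{for }B\subset B(y_0,\epsilon^{10\theta}).
\end{equation}

Put $K=\lfloor L^2\rfloor$. Let $\psi(m)$ be the probability, starting from $m$, that $|x_t|>c$ and $|p(x_t)|\le4d$ for some $t<K$.

\begin{lemma}\label{equi}
There is $\alpha>0$, depending only on $f$, such that the following holds with $\theta=\alpha/30$. For every pure $m$ and every interval $B$,
\[
\PP_m(x_K\in B)=\pi(B)+O(\epsilon^\alpha+\psi(m)).
\]
\end{lemma}

\begin{proof}
Let $k_1$ be the largest integer with $(\max_{I'}|f'|)^{k_1}\le\epsilon^{-1/4}$, and put $n=K-k_1$. If $\tau\ge K$, then $|x_K-f^{k_1}(x_n)|\le\epsilon^{1/2}$. Choose $s\le1/10$, depending only on $f$, so that $\lambda^{-k_1}\le\epsilon^{6s}$. Put $\alpha=\kappa s/3$ and $\delta=\epsilon^s$.

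Call a path typical if $\tau\ge K$, $|x_n|\ge2\delta$, and the $K_\Lambda$ positions before $x_n$ stay $C\delta^\kappa$ away from $\pm c$. Without a dip, $|x_n|<2\delta$ forces a visit within $C\delta$ of $\pm x_*$ during the previous $O(L)$ steps. By \eqref{crude}, the probability of being atypical is therefore at most $\psi(m)+CL\epsilon^{\kappa s-10\theta}$.

Partition the line into cells of length $2\epsilon^{5s}$. By Lemma \ref{tube}(a), every typical path belongs to a branch event for the center of the cell containing $x_n$. By \eqref{flat}, the law of $x_n$ is then within $O(\epsilon^\alpha+\psi(m))$, in total variation, of a mixture of uniform laws on cells. By (F2), $f^{k_1}$ takes each of these uniform laws to within $O(\epsilon^s)$ of $\pi$. Moving the endpoints of $B$ by $\epsilon^{1/2}$ changes $\pi(B)$ by $O(\epsilon^{\kappa/2})$.
\end{proof}

Put $n_0=2\lceil L^3\rceil$. A dip is \textit{late} if it comes at least $n_0$ steps after the preceding recovery, or after the start if there is none. Otherwise it is \textit{early}.

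\begin{lemma}\label{late}
Uniformly over admissible initial states and Borel sets $B\subset[-d,d]$,
\begin{equation}\label{lateeq}
\PP(\tau\ge n_0,\ y\in B)=T\rho_*|B|\,\big[(1+o(1))\,\EE\tau+O(L^3)\big].
\end{equation}
Moreover, $\tau d$ has a uniformly exponential tail. Here $\tau$ is truncated at $N$.
\end{lemma}

\begin{proof}
Let $m$ be pure. Apply \eqref{flat} with $n=K$, $s=2\theta$ and $y_0=\pm x_*$. For an upper bound, use all the branch events.

For a lower bound, use only the branches with all $|y_j|\ge2d$. On their events there is no dip before time $K$, by Lemma \ref{tube}(b). Outside the event that defines $\psi(m)$, we have $|x_t|\ge3d$ for $3\le t\le K$. So there these branch events cover $\{x_K\in J\}$.

By Lemma \ref{equi}, both bounds give $x_K$ the density $\rho_*+o(1)+O(\epsilon^{-10\theta}\psi(m))$ on $J$. There are two points $\pm x_*$, and $|p'|=2\beta$ at each. Hence
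\[
\PP_m(\tau=K,\ y\in B)=T\rho_*|B|\big(1+o(1)+O(\epsilon^{-10\theta}\psi(m))\big).
\]

Now start from any admissible state, and let $n\ge n_0$. If no dip has occurred, the states at times $n-2K$ and $n-K$ are pure. Applying \eqref{crude} from time $n-2K$ gives
\[
\EE[\psi(m_{n-K});\ \tau\ge n-K]\le CKd\,\epsilon^{-10\theta}\,\PP(\tau\ge n-2K).
\]
The Markov property at time $n-K$ then yields
\[
\PP(\tau=n,\ y\in B)=T\rho_*|B|\big[(1+o(1))\PP(\tau\ge n-K)+o(1)\PP(\tau\ge n-2K)\big].
\]
Summing over $n$ proves \eqref{lateeq}. Taking $B=[-d,d]$ shows that $\EE\tau\le C/d$ from every admissible state. The tail bound follows from the Markov property.
\end{proof}

\paragraph{Near misses.}
A dip that fails to erase the memory still leaves an impure state. A second dip soon afterwards could complete the switch, and this would change the rates. The next lemma rules that out. It matters that the exponent $5/4$ is larger than one.

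\begin{lemma}\label{early}
Let $r_1>0$ be small enough, and start at a recovery with $|z|\le r\le r_1$. Outside an event of probability at most $C(r_1)(r^{5/4}+\epsilon^{1/2})$, the following hold:
\begin{itemize}
\item a late dip occurs after at most $L^2$ early ones;
\item each of these early dips is followed by a recovery within $O(L)$ steps;
\item until the late dip, $|z|\le2r_1$ whenever $|m|\ge d$.
\end{itemize}
The same is true from any admissible state with $|z|\le r$, with an extra error $\PP(\tau<k_r)$. Here $k_r$ does not depend on $N$.
\end{lemma}

\begin{proof}
Put $g(r)=r^{3/2}+\epsilon^{1/2}$. We first show that, for $d'\le d$,
\begin{equation}\label{key}
\PP(\tau<n_0,\ |y|\le d')\le C\,g(r)\,d'/\epsilon .
\end{equation}
If the start is not a recovery, the event is to be restricted to $\tau\ge k_r$.

Suppose that $A_\tau=A$. For a small constant $\iota>0$, put
\[
\Lambda=\Lambda_A=\min\big(r^{-7/4}e^{\iota A},\ \epsilon^{-(1+\theta)/2}\big),\qquad\delta=\Lambda^{-\theta/2}.
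\]
We claim that the impurity during the last $K_\Lambda$ steps before $\tau$ is at most $2\Lambda^{-5/9}$. If $A\le2K_\Lambda$, then $\Lambda^{1-C\iota}\le r^{-7/4}$, so $r\le\Lambda^{-5/9}$. If $A>2K_\Lambda$, then $r\vartheta^{A/2}\le\Lambda^{-5/9}$. In both cases the claim follows from \eqref{imp}.

For small $r_1$, Lemma \ref{tube} now applies with this impurity bound and $y_0=\pm x_*$; the first assumption in (a) holds by (H3). The branch is completed at some time $t=\tau-k\ge1$. For a start at a recovery, this is because \eqref{koebe} gives $|y_j|\ge\delta/C\Lambda\gg d$, whereas $|x_0|\le Cd$. For any other start, it is because $k\le C(\log(1/r)+\iota\tau)<\tau$ once $\tau\ge k_r$.

Fix $A$, $t$ and $k$, and condition on the past before time $t$. This determines $x_t$ to within $O(\epsilon L)$. The sets $U$ of different branches of length $k$ are at least $\delta/C\Lambda\gg\epsilon L$ apart, so at most one of them can be reached. By Lemma \ref{tube}(b), the values of $m_t^\mu$ that then lead to $|y|\le d'$ have measure $O(d'/\Lambda)$. Their conditional probability is $O(d'/\epsilon\Lambda)$.

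A time $t$ can contribute only if $A-K_\Lambda-1\le A_{t-1}\le A$ and $|p(x_{t-1})|\ge\Lambda^{-2}$. These conditions are determined by the past. Before the first dip, at most $C\log^2\Lambda$ times satisfy them. Summing over $t$, $k$ and $A$, we bound the left side of \eqref{key} by
\[
\frac{Cd'}{\epsilon}\sum_{A\le n_0}\frac{\log^3\Lambda_A}{\Lambda_A}
\le\frac{Cd'}\epsilon\Big(r^{3/2}+L^6\epsilon^{(1+\theta)/2}\Big).
\]
This proves \eqref{key}.

Next put
\[
h=\frac{\epsilon}{|y|}\Big(1+\sum_{i\ge0}\beta^{-i}\,|\beta a+w_{\tau+1+i}|\Big).
\]
The bracket is independent of the past up to $\tau$ and has bounded moments. So \eqref{key} gives $\PP(\tau<n_0,\ h\ge u)\le Cg(r)/u$, and therefore
\[
\EE[\min(h,1)^{5/4};\ \tau<n_0]\le Cg(r).
\]
Taking $d'=d$ in \eqref{key} also gives $\PP(\tau<n_0)\le C\epsilon^{\theta-1/2}g(r)$.

The step before a dip is active. By \eqref{passage} and \eqref{imp}, if $h$ is small, the recovery comes within $O(L)$ steps and has impurity
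\[
r'\le\vartheta r+r_*+Ch .
\]
Declare failure if $Ch>(1-\vartheta)r_1/2$. This has probability at most $C(r_1)g(r)$. Otherwise $r'\le r_1$, and by convexity $r'^{5/4}\le\vartheta r^{5/4}+C(r_*^{5/4}+h^{5/4})$.

Let $\Psi(r)=r^{5/4}+C_1\epsilon^{1/2}$. For $C_1$ large, $r_1$ small and $N$ large,
\[
\EE[\Psi(r');\ \text{early dip, no failure}]\le\vartheta r^{5/4}+C(1+C_1\epsilon^\theta)g(r)\le\tfrac{1+\vartheta}2\,\Psi(r).
\]
Iterate this from one recovery to the next. The failure probabilities sum to at most $C(r_1)\Psi(r)$. Since $\Psi\ge\epsilon^{1/2}$, a run of $L^2$ early dips without failure has negligible probability.
\end{proof}

\section*{The chain of memories}

\begin{proof}[Proof of Theorem \ref{main}]
Fix $r_1$ as in Lemma \ref{early}; for part (a), take also $2r_1<r$. We cut the path into \textit{cycles}. Each cycle begins at a state to which Lemma \ref{early} is applied. It runs through the next late dip to a new state of that kind, specified below. We stop if the conclusion of the lemma fails.

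The first cycle begins at time $0$. Its impurity tends to zero. Since $x_0$ is not a preimage of $0$, a dip within any fixed number of steps has probability $o(1)$. So this cycle fails with probability $o(1)$.

Condition on the past at the beginning of a cycle, and let $\varphi$ be its failure probability. Sum \eqref{lateeq} over the at most $L^2+1$ stretches between its dips. This gives
\[
\PP(\text{late dip reached},\ y\in B)=T\rho_*|B|\big[(1+o(1))\,\EE(\text{duration})+O(L^5)\big].
\]
Comparing with $B=[-d,d]$, we find
\begin{equation}\label{cycle}
\EE(\text{duration})=\frac{1-\varphi+o(1)}{2T\rho_*d},\qquad
\text{density of }y=\frac{1-\varphi+o(1)}{2d}\ \text{ on }[-d,d].
\end{equation}
By Lemma \ref{late}, the duration has second moment $O(d^{-2})$. At the late dip the state is pure, relative to pattern $\mu$ say. Fix a large $R$, and distinguish two cases.

\textit{The case $|y|>R\epsilon$.} The next cycle begins at the recovery. By \eqref{passage}, its impurity is at most $r_*+Ch$, provided that $Ch\le r_1/2$. We count $Ch>r_1/2$ as a failure. By Lemma \ref{early}, this case leads to failure with probability at most
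\begin{equation}\label{shallow}
\frac Cd\int_{R\epsilon}^{d}\Big[(\epsilon/y)^{5/4}+\epsilon^{1/2}\Big]dy\le\frac{C\epsilon}d\big(R^{-1/4}+\epsilon^\theta\big).
\end{equation}

\textit{The case $|y|\le R\epsilon$.} By \eqref{passage}, the state regrows along
\[
V=(y/\epsilon)\,e_\mu+\Xi ,
\]
where $y/\epsilon$ is asymptotically uniform on $[-R,R]$ and independent of $\Xi$.

Since $F(m)=\beta m+O(|m|^3)$, the Poincar\'e linearization $\mathcal P(V)=\lim_jF^j(\beta^{-j}V)$ exists. It is analytic, is tangent to the identity at $0$, and satisfies $F\circ\mathcal P(V)=\mathcal P(\beta V)$. In the chart $\mathcal P^{-1}$ near $0$, a step is multiplication by $\beta$ plus an error $O(\epsilon L)$, which is $o(d)$. Put $j_N=\lfloor\log_\beta(1/\epsilon)\rfloor$. If the dip occurs at time $n$, then for each fixed integer $i$,
\[
m_{n+1+j_N+i}=\mathcal P(\beta^{j_N+i}\epsilon V)+o(1)\quad\text{in probability}.
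\]
We may pass to a subsequence along which $\beta^{j_N}\epsilon$ converges, since the final law will not depend on its limit.

The maps $F$ and $\mathcal P$ are analytic, with Jacobians that do not vanish identically. So preimages of null sets are null, and the limiting orbit almost surely avoids $0$.

In case (b), let $\nu$ be the index of the largest $|V^\nu|$. By Lemma \ref{mf}(iii), this index stays largest along the orbit, and the impurity relative to it tends to zero. Let $r'>0$. At a sufficiently large fixed $i$, with probability at least $1-r'-o(1)$, the state is admissible for $\nu$, has impurity at most $r'$, and meets no dip in the next $k_{r'}$ steps. Begin the next cycle there. Letting $r'\to0$ after $N\to\infty$, Lemma \ref{early} shows that this case leads to failure with probability $o(\epsilon/d)$.

In case (a), the state has direction $V/|V|+o(1)$ when $|m|$ first reaches $N^{-1/4}$. If $|V^\perp|>r|V^\mu|$, this time is $\tau_r$. Otherwise Lemma \ref{mf}(ii) keeps the impurity below $r$ and drives it to zero, and we continue as in case (b).

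It remains to count. For fixed $\Xi$, the set of real $u$ for which $ue_\mu+\Xi$ has its largest coordinate at $\nu\ne\mu$ has length
\[
2|\Xi^\nu|\,\mathbf 1\big\{|\Xi^\nu|=\textstyle\max_{\lambda\ne\mu}|\Xi^\lambda|\big\}.
\]
The set of $u$ with $|\Xi^\perp|>r|u+\Xi^\mu|$ has length $2|\Xi^\perp|/r$.

Consider $O(d/\epsilon)$ cycles, a number that tends to infinity. By \eqref{shallow}, their failure probabilities have expected sum $O(R^{-1/4})+o(1)$. In particular, $\varphi$ is $o(1)$ on average. By \eqref{cycle} and the law of large numbers for martingales, the elapsed time is asymptotically the number of cycles divided by $2T\rho_*d$.

By \eqref{cycle} again, each cycle changes the label from $\mu$ to $\nu$ with conditional probability
\[
(1-\varphi)\,\frac{\epsilon\,Q_{\mu\nu}}{2T\rho_*d}+o(\epsilon/d),
\]
when $N\to\infty$ and then $R\to\infty$. So the number of cycles until the label changes, multiplied by $\epsilon/(2T\rho_*d)$, is asymptotically exponential with rate $\sum_\nu Q_{\mu\nu}$. The new label is asymptotically independent of it, with law proportional to $Q_{\mu\nu}$. The estimates hold conditionally on the past, so they apply to successive jumps. This proves the convergence in (b). The same count with the second set of $u$ proves (a).

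Finally, all but $O(L^5)$ steps of a cycle have impurity at most $r_*\le N^{-1/5}$, while a cycle has mean length of order $1/d$. This proves the last assertion of (b). Lemma \ref{gauss} transfers the conclusions to the network.
\end{proof}

\section*{Abundance of the itinerant parameters}

\begin{proof}[Proof of Theorem \ref{param}]
Write $f_t$ for the map with $\Phi=\Phi_c+t$, on a fixed interval slightly larger than $[-\mathfrak m,\mathfrak m]$. For $f_0$ we have $\pm c\mapsto\pm x_*\mapsto0$, and $0$ is repelling. So $f_0$ satisfies (H2), and all its cycles are repelling. Consider the transversality series
\begin{equation}\label{NV}
\sum_{j\ge0}\frac{(\partial_tf_t)(f_t^j(c))}{(f_t^j)'(v)} .
\end{equation}
At $t=0$ it has only two nonzero terms, and it equals $\frac d{dt}(v-x_*)$. This is positive, because $v/x_*=\tanh(T_0x_*/T)/x_*$ has negative derivative in $x_*$.

These are the hypotheses of Gao and Shen \cite{GS}. After a smooth change of coordinates and a rescaling of $t$, the critical points are fixed, $|\partial_tf_t|\le1$, and $|f_t(x)-f_t(\pm c)|=|x\mp c|^2$ near $\pm c$. Let $\mathcal B$ and $\mathcal B'$ be the neighborhoods of $\{\pm c\}$ of radii $\sqrt\Delta$ and $\sqrt{2\Delta}$. Their Main Theorem, Proposition 2.1(i) and Reduced Main Theorem (i) give the following.
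\begin{itemize}
\item[(G1)] Zero is a density point of the set of $t$ for which (H2) holds, \eqref{NV} is nonzero, and $\dist(f_t^n(c),\pm c)\ge n^{-2}/C(t)$ for all $n\ge1$.
\item[(G2)] There is $\Gamma(\Delta)$, tending to infinity as $\Delta\to0$, with this property. Let $|t|<\Delta$, and let $x$ be within $4\Delta$ of a critical value of $f_0$. If $f_t^j(x)\notin\mathcal B$ for $j<n$ and $f^n_t(x)\in\mathcal B'$, then $|(f_t^n)'(x)|\ge2\Gamma/\sqrt\Delta$.
\item[(G3)] Let $o_1,o_2,\dots$ be the successive returns of the critical orbit to $\mathcal B$. The condition
\[
\prod_{j\le k}\frac{\dist(o_j,\pm c)}{\sqrt\Delta}\ge e^{-C_0k}\quad\text{for all }k
\]
holds for a proportion of $t\in[-\Delta,\Delta]$ that tends to one as $\Delta\to0$ and then $C_0\to\infty$.
\end{itemize}
Take $t\in(0,\Delta)$ as in (G1) and (G3). We must check (H1) and, for almost every such $t$, the part of (H3) that concerns $0$.

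\textit{Proof of \textup{(H1)}.} Clearly $-v<f_t(v)<0$. It suffices to show that the preimages of $0$ are dense. Indeed, a one--sided neighborhood of $0$ eventually covers $\pm[0,v]$, then $\pm[f_t(v),v]$, and then $I$.

Neither $f_0$ nor $f_t$ has wandering intervals or non--repelling cycles. So every interval has an iterate with a critical point in its interior \cite{MS}. Suppose that the preimages of $0$ are not dense. Then the component $R$ of their complement that contains $c$ is a nondegenerate interval. Let $q\ge1$ be the first time at which $f_t^q(R)$ contains a critical point. Then $f_t^q(R)\subset\pm R$.

We claim that every iterate of $R$ that meets $\mathcal B$ lies in $\mathcal B'$. Otherwise, two steps later it contains an interval of length $\Delta/C$ within $C\Delta$ of $0$. The repelling fixed point expands this to length $1/C$. The preimages of $\pm c$ under $f_0$ are dense and persist for small $t$. So a further iterate covers a fixed neighborhood of a critical point. Since $v>x_*$, that neighborhood contains a preimage of $0$, which is a contradiction.

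Let $R=R_0,R_1,\dots,R_k=f_t^q(R)$ be the iterates up to time $q$ that meet $\mathcal B$. Put $\varrho_j=\sup_{R_j}\dist(\cdot,\pm c)/\sqrt\Delta$. Then $|f_t(R_j)|\ge\frac12\sqrt\Delta\,\varrho_j|R_j|$, so (G2) gives
\[
|R_{j+1}|\ge\Gamma\varrho_j|R_j| .
\]
We have $\varrho_0\ge\varrho_k$, and (G3) gives $\varrho_1\cdots\varrho_k\ge e^{-C_0k}$. Hence $|R_k|\ge(\Gamma e^{-C_0})^k|R|$. For small $\Delta$, this contradicts $R_k\subset\pm R$.

\textit{Proof of \textup{(H3)}.} Put $v_n(t)=f_t^n(v)$ and $\mathcal D_n=|(f_t^n)'(v)|$. By (G1) and (F1), a ball of radius $n^{-C}$ around $v_n$ pulls back diffeomorphically along the critical orbit. By Koebe's principle, $\mathcal D_j\le Cn^C\mathcal D_n$ for $j\le n$.

Fix $\sigma>0$, and let $|t'-t|\le e^{-\sigma n}/\mathcal D_n$. The ratio of $v_j'(t')$ to $(f_{t'}^j)'(v)$ is a partial sum of \eqref{NV} at $t'$. Induction on $j\le n$, using (G1), therefore gives, for large $n$,
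\[
|v_j(t')-v_j(t)|\le C\mathcal D_j|t'-t|\le e^{-\sigma n/2},\qquad
\frac{(f^j_{t'})'(v_0(t'))}{(f^j_t)'(v_0(t))}=1+o(1).
\]
Since \eqref{NV} is nonzero at $t$, it follows that $|v_n'|\ge\mathcal D_n/C$ on this parameter interval. So for $n\ge n(t)$, the inequality $|v_n|\le e^{-3\sigma n}$ holds on a proportion at most $e^{-\sigma n}$ of the interval.

For each $n_1$ and each $n\ge n_1$, cover $\{t:n(t)\le n_1\}$ by such intervals with bounded overlap. The Borel--Cantelli lemma shows that, for almost every $t$, we have $|v_n(t)|>e^{-3\sigma n}$ for all large $n$. Letting $\sigma\to0$ along a sequence proves (H3).
\end{proof}

In conclusion, under parallel updating, fast synaptic noise can shorten the lifetime of a memory from exponential in $N$ to order $\sqrt N$. In the range of Theorem \ref{main}(b), it turns the network into a Markov chain on its memories that a vanishing stimulus can steer.

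Three limitations remain. First, not every $\Phi>\Phi_c$ is itinerant, since periodic windows fall under Theorem \ref{trap}. Second, some restriction is needed in Lemma \ref{mf}(iii), although we do not expect $1/\sqrt3$ to be optimal. For $M\ge3$ and small $T$ and $\Phi$, the map $F$ is almost constant near $(\frac12,\frac12,\frac12,0,\dots,0)$ and has an attracting mixture state there; trapping in a mixture was observed in \cite{MTC}. In that range we obtain the escape law (a), but not the destination. Third, the classes treated here are defined by the stimulus. Classes formed by correlations between the patterns, and a number of patterns that grows with $N$, are left open.

\end{document}
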